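# Attracting Cycles, Universality, and Wandering Domains for Secant Maps

Claude

*Autonomous unpublished manuscript*

We study iterations for complex polynomial equations in which the next point is a rational function of the last $m$ points and of the values of the polynomial at those points. In one variable, no two-point iteration of this kind that contracts at simple zeros is generally convergent in any degree $d\geqslant 48$. With $m\geqslant2$ points and $n$ variables, general convergence fails for $d\geqslant 6(mn)^3$ whenever the formula is nondegenerate and has no clock, that is, no quantity that evolves independently of the polynomial. For all these iterations, in every sufficiently large degree, there is a nonempty open set of polynomials in which a residual subset has infinitely many attracting cycles and a dense subset has a wandering Fatou component. This applies in particular to the classical secant method.

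*Key Words:* secant method; iteration with memory; contraction map; general convergence; Newhouse phenomenon; wandering domain.

## 1. INTRODUCTION

Let $\mathcal P_d$ be the space of polynomial maps

$$f\colon \mathbb C^n\to\mathbb C^n$$

of degree at most $d$. In [20] Yakoubsohn studies the secant map

$$(x,y)\mapsto y-([y,x]f)^{-1}f(y),\qquad [y,x]f=\int_0^1Df(x+t(y-x))\,dt. \tag{1}$$

He proves that it is a contraction near a simple zero, and he reaches that neighborhood by following a homotopy. We ask whether an iteration of this type can find a zero by itself from a generic start, and how it can fail.

An iteration is *generally convergent in degree $d$* if it converges to a zero of $f$ for an open dense set of pairs formed by $f\in\mathcal P_d$ and the starting data. The notion goes back to Smale [16]. For iterations without memory in one variable, three classical results describe the situation.

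(1) Failure cannot be avoided.

**McMullen's Theorem** [12]. *For $d\geqslant4$, no family of rational maps of the Riemann sphere that depends rationally on the coefficients of $f$ is generally convergent.*

(2) There are few attracting cycles.

**Fatou's Theorem.** *A rational map of degree $D\geqslant2$ has at most $2D-2$ attracting cycles.*

(3) Stable behavior is eventually periodic.

**Sullivan's Theorem** [17]. *Every Fatou component of a rational map of degree at least two is eventually periodic.*

The last two results apply, for $n=1$, to Newton's map and to the Regula Falsi map of [20]. None of the three applies to the secant map, which acts on pairs of points. Its dynamics has been studied by Bedford and Frigge [4] and by Garijo and Jarque [9], and it is known to have attracting cycles away from the zeros for some polynomials. Such cycles have also been found for the Weierstrass and Ehrlich–Aberth methods [14, 10]. Each of these works treats one formula. On the other hand, generally convergent iterations exist once complex conjugation is allowed [15].

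Our first aim is an impossibility theorem for a whole class of iterations with memory. Our second aim is to show that the conclusions of Fatou and Sullivan fail for every member of this class.

A *formula* with $m\geqslant2$ points is a rational map $\Phi(x_1,u_1,\dots,x_m,u_m)$, whose arguments and values lie in $\mathbb C^n$. It defines the sequence

$$x_{k+m}=\Phi(x_k,u_k,\dots,x_{k+m-1},u_{k+m-1}), \tag{S}$$

where $u_k=f(x_k)$. Put $M=mn$ and

$$S_f(x_1,\dots,x_m)=\Phi(x_1,f(x_1),\dots,x_m,f(x_m)).$$

The sequence is an orbit of the map of $\mathbb C^M$ given by

$$T_f(x_1,\dots,x_m)=(x_2,\dots,x_m,S_f(x_1,\dots,x_m)).$$

A cycle of $T_f$ is *extraneous* if $\Phi$ is holomorphic along it and none of its points $x_k$ is a zero of $f$.

We call $\Phi$ *nondegenerate* if $\partial\Phi/\partial u_1$ and $\partial\Phi/\partial u_m$ are generically invertible. For $n=1$ this only says that the oldest and the newest value are both used.

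Now regard the $u_k$ in (S) as free variables. The *state*

$$\xi_k=(x_{k+1},u_{k+1},\dots,x_{k+m-1},u_{k+m-1},x_{k+m})$$

is what the iteration knows just before it evaluates $f$ at $x_{k+m}$. For a nondegenerate formula it is a rational function of $\xi_0$ and of $u_m,\dots,u_{m+k-1}$. A *clock* is a nonconstant rational function $\kappa$ of the state such that $\kappa(\xi_k)$ depends only on $\xi_0$, for every $k\geqslant0$. A formula is *admissible* if it is nondegenerate and has no clock.

**Theorem 1.1** (Extraneous Cycles). *Let $\Phi$ be admissible and $d\geqslant6M^3$. For all $f$ in a nonempty open subset of $\mathcal P_d$, the map $T_f$ has an extraneous attracting cycle. In particular $\Phi$ is not generally convergent in degree $d$.*

The bound depends only on $M$, so the formula is allowed to depend on $d$. The next result gives two sufficient conditions for admissibility.

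**Theorem 1.2** (Admissibility). *A formula is admissible in each of the following cases.*

(1) *It is nondegenerate, and at the generic point of $\{u_1=0\}$ it is holomorphic and equal to $x_1$.*

(2) *We have $n=1$ and $m=2$, and for some $d\geqslant1$ the following holds. For every $f$ in a dense subset of $\mathcal P_d$ and every simple zero $\zeta$ of $f$, there is $c<1$ such that*

$$|S_f(x,y)-\zeta|\leqslant c\max(|x-\zeta|,|y-\zeta|) \tag{2}$$

*at all points near $(\zeta,\zeta)$ where $S_f$ is defined.*

Condition (1) says that the formula returns its oldest point when that point is a zero. Inequality (2) is what a contraction theorem such as [20, Theorem 1.3] provides. Theorems 1.1 and 1.2 give at once

**Corollary 1.3.** *In one variable, a rational two-point formula with the contraction property of Theorem 1.2(2) is not generally convergent in any degree $d\geqslant48$.*

Thus no rational damping or correction of the secant method that uses the same data and keeps the contraction property can make it generally convergent.

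Much more than cycles can be produced. A *ridge map* of $\mathbb C^M$ is a map $Y\mapsto Y+g(\ell(Y))\,b$, where $b$ is a vector, $\ell$ is a linear form, and $g$ is a polynomial in one variable. Compositions of linear maps and ridge maps include all Hénon maps.

**Theorem 1.4** (Universality). *Let $\Phi$ be admissible. Let $G_a$ be a finite composition of linear maps and ridge maps whose polynomials $g$ depend affinely on $a\in\mathbb C^r$. Let $R,\varepsilon>0$. There are integers $d,p$, an affine automorphism $\psi$ of $\mathbb C^M$, and maps $f_a\in\mathcal P_d$ depending affinely on $a$, such that for $\|Y\|\leqslant R$ and $\|a\|\leqslant R$:*

(1) *$\Phi$ is holomorphic along the first $p$ steps of the sequence starting at $\psi(Y)$, and these steps meet no zero of $f_a$.*

(2) $\|\psi^{-1}T_{f_a}^p\psi(Y)-G_a(Y)\|<\varepsilon$.

The *Fatou set* of $T_f$ is the set of points near which its iterates are holomorphic maps into $\mathbb P^M$ and form a normal family.

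**Theorem 1.5** (Wandering Domains). *Let $\Phi$ be admissible. For every sufficiently large $d$ there is a nonempty open set $\mathcal N\subset\mathcal P_d$ with the following properties.*

(1) *For $f$ in a residual subset of $\mathcal N$, the map $T_f$ has infinitely many extraneous attracting cycles.*

(2) *For $f$ in a dense subset of $\mathcal N$, there is a point whose iterates lie in pairwise distinct components of the Fatou set. The sequences starting near this point are bounded and stay away from the zeros of $f$.*

*The same conclusions hold for the secant map* (1) *in every dimension $n\geqslant1$.*

McMullen's theorem allows any rational dependence on the coefficients of $f$, whereas our formulas see only values of $f$. We do not decide whether formulas with a clock can be generally convergent. The degree in Theorem 1.5 is not computed.

The proofs treat the values of $f$ as the inputs of a control system. Clocks correspond to the autonomous elements of nonlinear control theory [2], and Lemma 4.2 is related to pole assignment by periodic output feedback [1]. Universality through rescaled return maps is in the spirit of Turaev [18].

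Infinitely many attracting cycles were found by Newhouse [13], and in $\mathbb C^2$ by Buzzard [7], from whom we take the use of Runge's theorem to build a model. Wandering components for polynomial maps of $\mathbb C^2$ are due to Astorg, Buff, Dujardin, Peters, and Raissy [3], and for automorphisms to Berger and Biebler [5]. Section 5 follows the strategy of [5], which builds on [8, 11], and uses a covering argument of Bonatti and Díaz [6]. We give a complete proof there, because we need a version that holds for every nearby holomorphic family.

## 2. CLOSED PATHS

We first recall three standard facts.

**Interpolation Lemma.** *The Taylor polynomials of order $s$ at $p$ distinct points of $\mathbb C^n$ can be prescribed arbitrarily by a polynomial of degree at most $(s+1)p-1$, depending linearly on the data.*

**Burnside's Theorem.** *Let $V$ be a complex vector space of finite dimension at least two. A subalgebra of $\operatorname{End}(V)$ with no invariant subspace other than $0$ and $V$ equals $\operatorname{End}(V)$.*

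**Fixed Point Lemma.** *A holomorphic map of a polydisc into a compact subset of itself has an attracting fixed point.*

Let $\nu=(2m-1)n$, so that the state space is $X=\mathbb C^\nu$. A *path of length $l$* is a choice of $\xi_0$ and of the inputs $u_m,\dots,u_{m+l-1}$.

Take the coordinates of $\xi_0,u_m,u_{m+1},\dots$ as independent indeterminates, and suppose that $\Phi$ is nondegenerate. Since $\partial\Phi/\partial u_1$ is invertible, the coordinates of $\xi_1,u_{m+1},\dots$ are again algebraically independent. Raising all indices by one therefore defines a field embedding $\sigma$. Put $K_j=\mathbb C(\xi_j)$. A clock is an element $\kappa\in K_0\setminus\mathbb C$ such that $\sigma^j\kappa\in K_0$ for all $j\geqslant0$.

**Lemma 2.1.** *If $\Phi$ is admissible and $l\geqslant\nu$, the map sending a path of length $l$ to $(\xi_0,\xi_l)\in X\times X$ is dominant.*

*Proof.* Let $I_k\subset K_0[Z_1,\dots,Z_\nu]$ be the prime ideal of relations satisfied by $\xi_k$ over $K_0$. Its dimension $r_k$ is the transcendence degree of $\xi_k$ over $K_0$.

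Put $L=K_0(u_m)$, which contains $K_1$. The state $\xi_{k+1}$ is a rational function over $K_1$ of inputs that are algebraically independent over $L$. Its ideal of relations over $L$ is therefore $\sigma(I_k)L[Z]$, of dimension $r_k$. This ideal contains $I_{k+1}L[Z]$, which is prime of dimension $r_{k+1}$ because $L/K_0$ is purely transcendental. Hence $r_{k+1}\geqslant r_k$, and

$$r_{k+1}=r_k\quad\Longrightarrow\quad \sigma(I_k)L[Z]=I_{k+1}L[Z]. \tag{3}$$

The equality $r_{k+1}=r_k$ means that $\xi_{k+1}$ is algebraically independent from $u_m$ over $K_0$. The same is then true of $(\xi_{k+1},u_{m+k+1})$, and so of $\xi_{k+2}$. Thus $r_{k+2}=r_{k+1}$. Since $0\leqslant r_k\leqslant\nu$, the sequence $r_k$ is constant for $k\geqslant\nu$.

Fix a monomial order. A reduced Gröbner basis is unchanged by extension of the field. By (3), for $k\geqslant\nu$ the embedding $\sigma$ maps the basis of $I_k$ to that of $I_{k+1}$. Every coefficient $\kappa$ of the basis of $I_l$ therefore satisfies $\sigma^j\kappa\in K_0$ for all $j$. As there is no clock, these coefficients are complex numbers. The coordinates of $\xi_l$ are algebraically independent over $\mathbb C$, so $I_l=0$. ∎

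**Lemma 2.2.** *Let $\Phi$ be admissible, $l\geqslant\nu$, and $p=3l$. There is a solution $(x_k,u_k)_{k\in\mathbb Z}$ of* (S) *with period $p$ such that:*

(1) *At every step $\Phi$ is holomorphic, and $\partial\Phi/\partial u_1$ and $\partial\Phi/\partial u_m$ are invertible.*

(2) *The points $x_0,\dots,x_{p-1}$ are distinct, and no $u_k$ is zero.*

(3) *Over any $\nu$ consecutive steps, the derivative of the final state with respect to the $\nu$ inputs is onto.*

*Proof.* The corresponding properties hold on a dense Zariski open set $\Omega$ of paths of length $2l$. For (1) this is nondegeneracy, and for (3) it follows from Lemma 2.1. For (2), note that $x_k$ depends on $u_{k-1}$ when $k>m$, while the earlier points do not.

Let $P$ be the Zariski open set of paths of length $l$ along which $\Phi$ is holomorphic and at which the endpoint map $\pi\colon P\to X\times X$ is a submersion. By Lemma 2.1, $\pi(P)$ contains a dense Zariski open set. For generic states $\xi,\xi',\xi''$ there are thus paths in $P$ from $\xi$ to $\xi'$, from $\xi'$ to $\xi''$, and from $\xi''$ to $\xi$.

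Let $\mathcal T$ be the nonempty set of all closed chains of three paths in $P$. Deleting one of the three paths maps $\mathcal T$ to the space of paths of length $2l$. This map is a base change of the submersion $\pi$, so it is open. The three preimages of $\Omega$ are therefore open and dense in $\mathcal T$, and we choose a chain in their intersection.

Any two indices modulo $p$, and any $\nu$ consecutive steps, lie in two consecutive paths of the chain. Hence the chain has the required properties. ∎

## 3. FORMULAS WITHOUT A CLOCK

This section contains the proof of Theorem 1.2.

**Lemma 3.1.** *Let $\Phi$ be nondegenerate. Suppose that every $\kappa\in K_0$ with $\sigma\kappa\in K_0$ is independent of $u_{m-1}$ and $x_m$. Then $\Phi$ has no clock.*

*Proof.* Arrange the state variables in the $m$ groups $x_1,(u_1,x_2),\dots,(u_{m-1},x_m)$. Suppose that $\kappa$ is a clock, and let the $j$th group be the last on which it depends. Then $\sigma^{m-j}\kappa$ is a clock that depends on $(u_{m-1},x_m)$. This contradicts the assumption. ∎

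*Proof of Theorem 1.2.* (1) Suppose that

$$\sigma\kappa=\kappa(x_2,u_2,\dots,x_m,u_m,\Phi)$$

is independent of $u_m$. At a generic point of $\{u_1=0\}$ the argument of $\kappa$ is $(x_2,u_2,\dots,x_m,u_m,x_1)$, which is a generic state. Restricting to $\{u_1=0\}$ thus gives $\partial\kappa/\partial u_{m-1}=0$. The chain rule then yields

$$\frac{\partial\kappa}{\partial x_m}(\xi_1)\,\frac{\partial\Phi}{\partial u_m}=0.$$

Hence $\partial\kappa/\partial x_m=0$, and Lemma 3.1 applies.

(2) Write $\Phi=\Phi(x,u,y,v)$ and $h=x-y$. By (2), $\Phi-y$ is not identically zero. Write it as a quotient of polynomials in $(h,u,v)$ with coefficients in $\mathbb C[y]$. Let $\Phi_0(y;h,u,v)$ be the quotient of their homogeneous parts of lowest degree, and let $\mu$ be its degree.

The pairs $(\zeta,\beta)=(\zeta,f'(\zeta))$ supplied by the assumption are dense in $\mathbb C^2$. Put $x=\zeta+\tau e_1$ and $y=\zeta+\tau e_2$. The map $(\beta,e_1,e_2)\mapsto(e_1-e_2,\beta e_1,\beta e_2)$ is birational. Hence, for generic data and as $\tau\to0$,

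$$S_f(x,y)-\zeta=\tau e_2+\tau^\mu\bigl(\Phi_0(\zeta;e_1-e_2,\beta e_1,\beta e_2)+o(1)\bigr),$$

where the value of $\Phi_0$ is finite and nonzero. Inequality (2) excludes $\mu<1$. With $|e_2|>|e_1|$ it also excludes $\mu>1$.

So $\mu=1$, and the rational function $e_2+\Phi_0(\zeta;e_1-e_2,\beta e_1,\beta e_2)$ is bounded by $\max(|e_1|,|e_2|)$ on a dense set. It is therefore a polynomial. By Liouville's theorem it equals $c_1e_1+c_2e_2$ with constant $c_1,c_2$, and (2) gives $|c_1|+|c_2|<1$. It follows that

$$\Phi_0=h\,\frac{c_1u+(c_2-1)v}{u-v}.$$

Since $c_1+c_2\ne1$, this function has a pole along $u=v$. Its derivatives in $h,u,v$ are nonzero, so they are the lowest terms of $\Phi_x,\Phi_u,\Phi_v$. In particular $\Phi$ is nondegenerate. The lowest term of $\Phi_u/\Phi_x$ is

$$h\left(\frac{c_1}{c_1u+(c_2-1)v}-\frac1{u-v}\right),$$

so $\Phi_u/\Phi_x$ depends on $v$.

Suppose now that $\kappa(y,v,\Phi)=\tilde\kappa(x,u,y)$. If $\kappa$ depended on its third argument, differentiation would give $\Phi_u/\Phi_x=\tilde\kappa_u/\tilde\kappa_x$, which is independent of $v$. So $\kappa$ is independent of its third argument. Differentiation in $v$ then shows that it is independent of the second. Lemma 3.1 applies. ∎

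## 4. ATTRACTING CYCLES AND UNIVERSALITY

Here we prove Theorems 1.1 and 1.4. Fix a periodic solution given by Lemma 2.2. Vary $x_k$ by $y_k$ and $u_k$ by $J_ky_k+v_k$, where the matrices $J_k$ are still to be chosen. The linearization of (S) has the form

$$y_{k+m}=\sum_{i=0}^{m-1}\bigl(A_{k,i}\,y_{k+i}+B_{k,i}\,v_{k+i}\bigr). \tag{4}$$

The matrices $B_{k,0}$ and $B_{k,m-1}$ are invertible. We can therefore choose the $J_k$, with period $p$, so that $A_{k,0}=I$.

Let $V$ be the space of solutions $(y_k)_{k\in\mathbb Z}$ of (4) with $v=0$. Any $m$ consecutive terms form a system of coordinates, so $\dim V=M$. Let $c_k\colon V\to\mathbb C^n$ be evaluation at $k$. Let $\Sigma\in GL(V)$ be the shift by $p$, so that $c_k\Sigma=c_{k+p}$.

Given $v\in\mathbb C^n$, consider the solution of (4) with the single input $v_k=v$ and with $y_j=0$ for $j\leqslant k$. Its terms of index $j>k$ agree with those of a unique element of $V$, which we denote by $b_kv$.

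Suppose that $v_j=0$ for $j<0$ and that $y_j=c_jY_0$ for $1-m\leqslant j\leqslant0$, where $Y_0\in V$. By superposition, the solution of (4) is

$$y_k=c_kY_k,\qquad Y_{k+1}=Y_k+b_kv_k,\qquad k\geqslant0. \tag{5}$$

**Lemma 4.1.** *For every $k$:*

(1) *The matrices $c_kb_k$ and $c_{k+1}b_k$ are invertible.*

(2) *The images of $b_k,\dots,b_{k+\nu-1}$ span $V$.*

*Proof.* (1) Compare equation (4) of index $k$ for the solution with input $v_k=v$ and for $b_kv$. This gives $c_kb_k=B_{k,0}$. The equation of index $k-m+1$ gives $c_{k+1}b_k=B_{k-m+1,m-1}$.

(2) Start from zero and use the inputs $v_k,\dots,v_{k+\nu-1}$. By Lemma 2.2(3), we can make the last $m-1$ of them vanish while prescribing $y_{k+\nu-m+1},\dots,y_{k+\nu}$. These $m$ terms are then the coordinates of $\sum_jb_jv_j$. ∎

**Lemma 4.2.** *Let $q=M^2(m+\nu)$. For every $k$, the products*

$$(I+b_{k+q-1}X_{q-1}c_{k+q-1})\cdots(I+b_kX_0c_k),$$

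*where the $X_i$ range over the $n\times n$ matrices, are dense in $\operatorname{End}(V)$.*

*Proof.* Let $Z_i$ be the Zariski closure of the set of products of the first $i$ factors. These varieties are irreducible, contain $I$, and increase with $i$. Divide the indices into $M^2$ consecutive windows of length $m+\nu$. If the dimension increases in every window, then $Z_q=\operatorname{End}(V)$.

Otherwise $Z_i$ equals a fixed variety $Z$ throughout some window. Then $Z$ is stable under left multiplication by $I+b_jXc_j$, for all $X$ and all $j$ in that window. The Lie algebra $\mathfrak g$ of the stabilizer of $Z$ in $GL(V)$ therefore contains all these operators $b_jXc_j$.

Let $e=b_j(c_jb_j)^{-1}c_j$. This is a projection, and the operators $b_jXc_j$ form the space $e\operatorname{End}(V)e$. For $R$ in that space and $H\in\mathfrak g$ we have

$$2RH=[R,[e,H]]+[R,H]+RHe+eHR\in\mathfrak g.$$

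Hence $\mathfrak g$ contains the associative algebra generated by the $b_jXc_j$.

Let $W\ne0$ be a subspace invariant under this algebra. For one of the first $m$ indices $j$ of the window we have $c_jW\ne0$, so $W$ contains the image of $b_j$. By Lemma 4.1(1) it contains the images of $b_{j+1},b_{j+2},\dots$ up to the end of the window. By Lemma 4.1(2), $W=V$.

Burnside's theorem gives $\mathfrak g=\operatorname{End}(V)$, and so $Z=\operatorname{End}(V)$. In both cases the products form a Zariski dense constructible set, which is dense in the usual topology. ∎

*Proof of Theorem 1.1.* Apply Lemma 2.2 with $l=M^3$, so that $p=3M^3\geqslant q+m$. By Lemma 4.2, choose $X_0,\dots,X_{q-1}$ such that

$$\Sigma\,(I+b_{q-1}X_{q-1}c_{q-1})\cdots(I+b_0X_0c_0) \tag{6}$$

has norm less than one. Put $X_k=0$ for $q\leqslant k<p$. The Interpolation Lemma gives $f$ of degree less than $6M^3$ with

$$f(x_k)=u_k,\qquad Df(x_k)=J_k+X_k,\qquad 0\leqslant k<p.$$

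The point $(x_{1-m},\dots,x_0)$ lies on an extraneous cycle of $T_f$. By (5), the derivative of $T_f^p$ at this point is conjugate to (6), so the cycle is attracting.

For every $d\geqslant6M^3$ the cycle persists under small perturbations of $f$ in $\mathcal P_d$. We obtain an open set of polynomials and starting data for which the sequence does not converge. ∎

*Proof of Theorem 1.4.* Write $G_a=L_tR_tL_{t-1}\cdots R_1L_0$, with linear maps $L_i$ and ridge maps $R_i$. After an arbitrarily small change and a normalization, the pair $(b,\ell)$ of each ridge map satisfies $\ell(b)=1$. Any two such pairs are linearly conjugate.

Take a periodic solution with $p\geqslant(t+1)(q+1)+m$, and identify $V$ with $\mathbb C^M$. Starting from index $0$, assign $q$ consecutive indices to each $L_i$ and one index to each $R_i$, in the order of composition.

At the index $k$ assigned to $R_i$, choose $e\in\mathbb C^n$ and a linear form $\mu$ with $\mu(c_kb_ke)=1$. By absorbing conjugations into the neighboring linear maps, we may assume that the pair of $R_i$ is $(b_ke,\mu c_k)$. Then

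$$R_i(Y)=Y+b_k\,g_k(c_kY)$$

for a polynomial map $g_k\colon\mathbb C^n\to\mathbb C^n$ depending affinely on $a$.

At the indices assigned to the linear maps, use Lemma 4.2 to approximate $L_0,\dots,L_{t-1}$ and $\Sigma^{-1}L_t$, and put $g_k(y)=X_ky$. Put $g_k=0$ at the remaining indices below $p$, which include the last $m-1$. With $v_k=g_k(y_k)$ in (5), the map $Y_0\mapsto\Sigma Y_p$ is then as close as we wish to $G_a$ on the given compact set.

Let $s\geqslant1$ bound the degrees of the $g_k$. For $\eta>0$, use the Interpolation Lemma to find $f_a$ whose Taylor polynomial of order $s$ at $x_k$ is

$$u_k+J_k(x-x_k)+\eta\,g_k\!\left(\frac{x-x_k}{\eta}\right).$$

The map $f_a$ depends affinely on $a$. Its degree is bounded independently of $\eta$, and its coefficients are $O(\eta^{1-s})$. Hence, for bounded $y$ and $a$,

$$f_a(x_k+\eta y)=u_k+\eta\bigl(J_ky+g_k(y)\bigr)+O(\eta^2).$$

Put $\psi(Y)=(x_j+\eta c_jY)_{1-m\leqslant j\leqslant0}$. By induction on $k\leqslant p$, the sequence starting at $\psi(Y_0)$ is $x_k+\eta y_k+O(\eta^2)$, where $y_k$ is given by (5). Thus

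$$\psi^{-1}T_{f_a}^p\psi(Y_0)=\Sigma Y_p+O(\eta).$$

This proves (2) for small $\eta$. Part (1) follows from Lemma 2.2(1) and (2). ∎

## 5. INFINITELY MANY CYCLES AND WANDERING DOMAINS

We construct a model family all of whose small perturbations have the two properties we need. Theorem 1.4 will transfer them to $T_f$.

Points of $\mathbb C^M$ are written $(z,w)\in\mathbb C\times\mathbb C^{M-1}$. All norms are sup norms, $\mathbb D$ is the unit disc, $w^1$ is the first coordinate of $w$, and $e=(1,0,\dots,0)\in\mathbb C^{M-1}$.

Let $\delta=10^{-3}$. Choose a finite set $\{t_i\}_{i\in I}\subset\overline{\mathbb D}$ such that every point of $\mathbb D$ is within $1/10$ of some $t_i$. We use an alphabet of $\Lambda=1+|I|+r$ letters: a letter $o$, the letters of $I$, and $r$ further letters called *folds*. Put

$$\rho=\frac{\delta}{10\Lambda},\qquad \lambda=(\rho/2)^3,\qquad \varepsilon=\lambda^8.$$

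Since $1/\lambda$ grows polynomially with $r$, we can fix $r\geqslant2$ such that

$$(3/4)^{(3/2)^r}<\lambda^8. \tag{7}$$

Give the letters $j$ distinct centers $z_j\in\{0,5\rho,\dots,5(\Lambda-1)\rho\}$. The *branch* $j$ is the set of points $(z_j+\rho s,w)$ with $|s|<2$ and $\|w\|<10$. The branches have disjoint closures and lie in $|z|<\delta$.

There is one parameter $a_j$ for each fold, and $\|a\|<1$. The model sends $(z_j+\rho s,w)$ to

$$\begin{cases}(s,\ 0)&\text{if } j=o,\\ (s,\ (t_j+w^1/2)\,e)&\text{if } j\in I,\\ (s^2+w^1+a_j,\ 0)&\text{if } j \text{ is a fold.}\end{cases}$$

**Proposition 5.1.** *Let $F_a$ be defined on the branches, holomorphic in $(z,w,a)$, and everywhere within $\varepsilon$ of the model.*

(1) *For every large $N$ there is $a=O((3/4)^N)$ such that $F_a$ has an attracting cycle of period $2N+1$.*

(2) *There are arbitrarily small $a$ for which there exist nonempty open sets $U_k$ and integers $N_k\to\infty$ with the following properties. Each point of $U_k$ spends $N_k$ steps in the branch $o$, then $N_k$ steps in branches of $I$, then one step in a fold, and arrives in $U_{k+1}$. These orbits stay in a fixed compact subset of the branches, and $\operatorname{diam}F_a^{2N_k}(U_k)\to0$.*

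The proof needs some notation and three lemmas. Constants $C$ depend only on the model, and we often omit $a$.

Let $\mathcal H$ be the Banach space of bounded holomorphic maps $\mathbb D\to\mathbb C^{M-1}$. Take $\phi\in\mathcal H$ with $\|\phi\|<10$, and $j\in\{o\}\cup I$. Along the part of the graph of $\phi$ in the branch $j$, the first coordinate of $F_a$ is within $\varepsilon$ of $s$. By Rouché's theorem it takes each value of $\mathbb D$ exactly once. By Cauchy's estimate the inverse map $z'\mapsto z$ has derivative of modulus between $\rho/2$ and $2\rho$.

The image over $\mathbb D$ is thus the graph of a map $\Gamma_j\phi$, holomorphic in $(\phi,a)$. The Schwarz lemma gives $|\phi^1(z)-\phi^1(0)|\leqslant20\delta$ for $|z|<\delta$. Therefore

$$\|\Gamma_o\phi\|\leqslant\varepsilon,\qquad \|\Gamma_i\phi-(t_i+\phi^1(0)/2)e\|\leqslant11\delta\quad(i\in I). \tag{8}$$

These operators preserve the ball $\|\phi\|\leqslant3$. By Cauchy's estimate, their Lipschitz constants on this ball are at most $\varepsilon$ for $\Gamma_o$ and $3/4$ for $\Gamma_i$.

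For a nonempty word $\omega$ without folds, let $\Gamma_\omega$ apply its letters from left to right. Starting from the constant graph $w$ with $\|w\|<3$, we obtain holomorphic functions $Z_\omega$ and $W_\omega$ such that

$$F_a^{|\omega|}(Z_\omega(z,w),w)=(z,W_\omega(z,w)),\qquad z\in\mathbb D.$$

Here $W_\omega(\cdot,w)=\Gamma_\omega w$, and $Z_\omega(\cdot,w)$ is the composition of the inverse maps above. In particular $Z_\omega(\cdot,w)$ is univalent, and

$$|Z_\omega|<\delta,\qquad(\rho/2)^{|\omega|}\leqslant|\partial_zZ_\omega|\leqslant(2\rho)^{|\omega|}. \tag{9}$$

The sets $Z_{o^N}(\mathbb D,w)$ are nested and shrink to a point $Z_\infty(w)$, which is holomorphic in $(w,a)$. If $\omega$ begins with $o^N$, then

$$|Z_\omega(z,w)-Z_\infty(w)|\leqslant2(2\rho)^N,\qquad \|W_\omega(z,w)-W_\omega(z,0)\|\leqslant3\varepsilon^N. \tag{10}$$

By induction from (8), there is also a number $\beta_\omega$, independent of $z$ and $a$, such that

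$$\|W_\omega(z,0)-\beta_\omega e\|\leqslant22\delta. \tag{11}$$

On a fold $j$, write $F_a(z_j+\rho s,w)=(P_j(s,w),Q_j(s,w))$. For $\|\phi\|<10$ put

$$h_\phi(s)=P_j(s,\phi(z_j+\rho s))-Z_\infty\bigl(Q_j(s,\phi(z_j+\rho s))\bigr).$$

For $|s|<2$ this function is within $22\delta$ of $s^2+\phi^1(0)+a_j$. It therefore has a unique critical point in $\mathbb D$, of modulus at most $11\delta$. The critical value $E(\phi)$ is holomorphic in $\phi$ and within $23\delta$ of $\phi^1(0)+a_j$.

**Lemma 5.2.** *Let $\|a\|\leqslant1/2$, let $j$ be a fold, and let $N\geqslant1$. There is a word $\tau\in I^N$ such that $|E(\Gamma_{o^N\tau}0)|\leqslant4(3/4)^N$.*

*Proof.* Write $\phi=te+\chi$, where $t=\phi^1(0)$ and $\chi$ belongs to $\mathcal H_0=\{\chi:\chi^1(0)=0\}$. Call a word $\tau$ *good* if there is a holomorphic function $\theta$ from the unit ball of $\mathcal H_0$ to $\mathbb D$ such that

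$$E\bigl(\Gamma_\tau(\theta(\chi)e+\chi)\bigr)=0\qquad\text{for all }\chi.$$

The empty word is good, by Rouché's theorem on $|t|=1$.

Let $\tau$ be good, and choose $i\in I$ with $|t_i-\theta(0)|\leqslant1/10$. For $|t|\leqslant1$ and $\|\chi\|<1$, write $\Gamma_i(te+\chi)=t'e+\chi'$. By (8),

$$|t'-t_i-t/2|\leqslant11\delta,\qquad\|\chi'\|\leqslant22\delta.$$

The Schwarz lemma gives $|\theta(\chi')-\theta(0)|\leqslant44\delta$. So $t'-\theta(\chi')$ is within $1/10+55\delta<1/2$ of $t/2$. It has a unique zero $t\in\mathbb D$, which is holomorphic in $\chi$. Hence $i\tau$ is good.

Take a good word $\tau$ of length $N$. Then $E\circ\Gamma_\tau$ vanishes at $\theta(0)e$, which is at distance at most $2$ from $\Gamma_{o^N}0$. On the ball of radius $3$, the Lipschitz constant of $E\circ\Gamma_\tau$ is at most $2(3/4)^N$. ∎

A *block* $B$ of size $N$ is a word $\omega=o^N\tau$ with $\tau\in I^N$, followed by a fold $j$. Put

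$$Z_B(s,w)=Z_\omega(z_j+\rho s,w),\qquad W_B(s,w)=W_\omega(z_j+\rho s,w).$$

By (9), $|\partial_sZ_B|\geqslant\lambda^N$. For $|s_*|\leqslant1/2$ define

$$U(B,s_*)=\{(Z_B(s,w),w):\ |s-s_*|<\lambda^{4N},\ \|w\|<1\}.$$

This open set is biholomorphic to a polydisc. For two blocks $B$ and $B'$, where $B$ has fold $j$, put

$$G(s,s',w)=P_j(s,W_B(s,w))-Z_{B'}\bigl(s',Q_j(s,W_B(s,w))\bigr). \tag{12}$$

The equation $G=0$ says that $F_a^{2N+1}$ sends $(Z_B(s,w),w)$ to $(Z_{B'}(s',w'),w')$, where $w'=Q_j(s,W_B(s,w))$.

**Lemma 5.3.** *Let $B,B'$ have sizes $N,N'$, with $N$ large and $N'\leqslant3N/2+1$. Let $|s_*|,|s_*'|\leqslant1/2$, and suppose that $|G|$ and $|\partial_sG|$ are at most $\lambda^{8N}$ at $(s_*,s_*',0)$. Then $F_a^{2N+1}$ maps $U(B,s_*)$ into a compact subset of $U(B',s_*')$.*

*Proof.* Let $|s-s_*|<\lambda^{4N}$ and $\|w\|<1$. Taylor's formula in $s$, Cauchy's estimate, and (10) give

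$$|G(s,s_*',w)|\leqslant C\lambda^{8N}+C\varepsilon^N\leqslant C\lambda^{8N}.$$

We have $\|w'\|\leqslant\varepsilon$, and we must solve

$$Z_{B'}(s',w')-Z_{B'}(s_*',w')=G(s,s_*',w).$$

By Koebe's theorem, as $s'$ ranges over $|s'-s_*'|<\lambda^{4N'}/2$, the left side covers the disc about $0$ of radius

$$\lambda^{5N'}/8\geqslant\lambda^{15N/2+5}/8.$$

For large $N$ this exceeds $C\lambda^{8N}$. ∎

We will solve equations $G=\partial_sG=0$ at $w=0$ for several blocks at once. Consider at most $r$ blocks $B_k$ with distinct folds $j_k$, and take $(a_{j_k},s_k)$ as unknowns. Let $G_k$ be the function (12) for $B_k$. Its second block is one of the given blocks, or else $Z_{B'}$ is replaced by $Z_\infty$. Let

$$\Xi=(G_k,\tfrac12\partial_sG_k)_k,$$

evaluated at $w=0$, $s=s_k$, and $s'$ equal to the unknown of the second block.

**Lemma 5.4.** *Suppose that $\|\Xi\|\leqslant\gamma$ at a point whose closed $2\gamma$-neighborhood lies in the region $\|a\|\leqslant1/2$, $|s_k|\leqslant1/8$. Then $\Xi$ has a zero in that neighborhood.*

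*Proof.* By (9), (11), and Cauchy's estimate, $\Xi$ is within $24\delta$ of

$$(a_{j_k}+s_k^2+\beta_k,\ s_k)_k$$

on the unit polydisc, where the $\beta_k$ are constants. In the stated region we therefore have $\|D\Xi-I\|\leqslant1/4+48\delta<1/2$. The contraction principle applies to $\mathrm{id}-\Xi$. ∎

*Proof of Proposition 5.1.* (1) At $a=0$, choose a block $B$ of size $N$ by Lemma 5.2, and let $s_*$ be the corresponding critical point. Take $B'=B$. By (10), $\|\Xi\|\leqslant C(3/4)^N$. By Lemma 5.4, we can make $\Xi$ vanish by moving $a$ and $s_*$ by $O((3/4)^N)$.

Lemma 5.3 and the Fixed Point Lemma give an attracting fixed point of $F_a^{2N+1}$ in $U(B,s_*)$. Its orbit meets a fold exactly once in $2N+1$ steps, so its period is $2N+1$.

(2) Take $N_1$ large and $N_{k+1}=\lceil3N_k/2\rceil$. Let $j_1,j_2,\dots$ run cyclically through the $r$ folds. We construct blocks $B_k$ of size $N_k$ with fold $j_k$, together with numbers $s_k$.

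*Condition $k$* is the pair of equations $G=\partial_sG=0$ at $(s_k,s_{k+1},0)$, for the blocks $B_k$ and $B_{k+1}$. Until $B_{k+1}$ has been chosen, we replace $Z_{B_{k+1}}$ by $Z_\infty$. At the end of stage $K$, the conditions with $\max(1,K-r+1)\leqslant k\leqslant K$ will hold exactly.

Start with $a=0$. At stage $K$, choose $B_K$ by Lemma 5.2 at the current parameter, and let $s_K$ be the corresponding critical point. Condition $K$ then has error at most $4(3/4)^{N_K}$. If $K>1$, the introduction of $B_K$ changes condition $K-1$ by at most $2(2\rho)^{N_K}$, by (10). The other conditions in the stated range still hold.

Lemma 5.4 solves all the conditions in this range, moving the unknowns by at most $C(3/4)^{N_K}$. If $N_1$ is large, the sum of these movements is arbitrarily small. Hence the lemmas apply at every stage, and $a$ and the $s_k$ converge.

Condition $k$ holds exactly, in its final form, at the end of stage $k+r-1$. Its error in the limit is therefore at most

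$$C\sum_{K\geqslant k+r}(3/4)^{N_K}\leqslant C(3/4)^{(3/2)^rN_k}\leqslant\lambda^{8N_k}.$$

The last inequality follows from (7) when $N_1$ is large.

By Lemma 5.3, the sets $U_k=U(B_k,s_k)$ are mapped successively into one another. Their orbits satisfy $|s|\leqslant1+\varepsilon$ and $\|w\|\leqslant3$ in each branch. Finally, $F_a^{2N_k}(U_k)$ consists of the points $(z_{j_k}+\rho s,W_{B_k}(s,w))$ with $|s-s_k|<\lambda^{4N_k}$. Its diameter tends to zero by (10) and Cauchy's estimate. ∎

*Proof of Theorem 1.5.* We first approximate the model by a composition to which Theorem 1.4 applies. Number the letters $j=0,\dots,\Lambda-1$, and let $\Delta_j$ be the disc $|t-30j|\leqslant11$. The model is obtained by the following five operations.

- Add $H(z)$ to $w^1$, where $H=30j$ on the branch $j$.
- Replace $z$ by $s^2$ on the folds and by $s$ on the other branches, where $s=(z-z_j)/\rho$.
- Add $k_a(w^1)$ to $z$, where $k_a(t)=t-30j+a_j$ on $\Delta_j$ if $j$ is a fold, and $k_a=0$ on the other discs.
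- Replace $w^1$ by $h(w^1)$, where $h(t)=t_j+(t-30j)/2$ on $\Delta_j$ if $j\in I$, and $h=0$ on the other discs.
- Replace the other coordinates of $w$ by zero.

Each function of one variable used here, including each coefficient of $k_a$ as an affine function of $a$, is holomorphic near a finite union of disjoint closed discs. By Runge's theorem it can be approximated there by polynomials. The first four operations then become ridge maps.

Theorem 1.4 now gives $p$, $\psi$, and $f_a$ such that $\psi^{-1}T_{f_a}^p\psi$ is within $\varepsilon/2$ of the model on the closed branches, for $\|a\|\leqslant1$. Let $d$ be at least the degree of this family. By compactness, $f_0$ has a neighborhood $\mathcal N$ in $\mathcal P_d$ such that, for every $f\in\mathcal N$, the family

$$F_a=\psi^{-1}\,T^p_{f+f_a-f_0}\,\psi$$

is within $\varepsilon$ of the model and still satisfies Theorem 1.4(1) on the closed branches.

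(1) Consider the polynomials in $\mathcal N$ with an extraneous attracting cycle of period greater than a given integer. They form an open set, which is dense by Proposition 5.1(1). Baire's theorem gives the result.

(2) For a dense set of $f\in\mathcal N$, the map $F=\psi^{-1}T_f^p\psi$ has sets $U_k$ as in Proposition 5.1(2). Let $y\in\psi(U_1)$. Each point $T_f^iy$ has a neighborhood that is mapped into some $\psi(U_k)$. On this neighborhood the iterates are holomorphic and bounded, and the sequences stay away from the zeros of $f$. Thus the orbit of $y$ lies in the Fatou set.

Let $n_k$ be the time at which the $F$-orbit of $\psi^{-1}y$ meets its $k$th fold. Along a subsequence, $T_f^{pn_k}y$ converges to a point $y_\infty$. The point $\psi^{-1}y_\infty$ lies in a fold. All its later $F$-iterates lie in the branch $o$, because $N_k\to\infty$. Hence $T_f$ is holomorphic along the orbit of $y_\infty$, and $y_\infty$ is not periodic.

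Suppose that $T_f^iy$ and $T_f^jy$, with $i<j$, lie in the same Fatou component. A further subsequence of $T_f^{pn_k-i}$ converges on that component. Since $\operatorname{diam}F^{2N_k}(U_k)\to0$, the limit equals $y_\infty$ near $T_f^iy$, and therefore everywhere on the component. Evaluating it at $T_f^jy$ gives $T_f^{j-i}y_\infty=y_\infty$, a contradiction.

It remains to treat the secant map (1). For $n=1$ it is an admissible formula, by Example 6.1 below. For $n>1$, take the scalar family $f_a$ just constructed and consider the systems

$$(x^1,\dots,x^n)\mapsto(f_a(x^1),x^2,\dots,x^n).$$

Their divided difference operator is diagonal. The $p$th iterate of the secant map acts as before on the first coordinates of the two points, and sends all other coordinates to zero. In the chart $\psi\times\mathrm{id}$ it is thus within $\varepsilon/2$ of the model with $M=2n$. The map (1) depends holomorphically on the system, so the rest of the proof applies unchanged. ∎

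## 6. EXAMPLES

**Example 6.1.** *Secant method and inverse interpolation.* For $n=1$ and $m\geqslant2$, let

$$\Phi=\sum_{i=1}^m x_i\prod_{j\ne i}\frac{u_j}{u_j-u_i}.$$

The case $m=2$ is the secant method, and $m=3$ is inverse quadratic interpolation. The formula equals $x_i$ at the generic point of $\{u_i=0\}$. If it were independent of $u_i$, it would equal $x_i$ identically, which it does not. So it is nondegenerate, and it is admissible by Theorem 1.2(1).

**Example 6.2.** *Wolfe's secant method for systems* [19]. Here $m=n+1$ and $\Phi=\sum_i\lambda_ix_i$, where $\sum_i\lambda_i=1$ and $\sum_i\lambda_iu_i=0$. Let $J$ be the linear part of the affine map sending each $x_i$ to $u_i$. Then $\partial\Phi/\partial u_i=-\lambda_iJ^{-1}$, which is generically invertible. Also $\Phi=x_1$ when $u_1=0$. The formula is admissible by Theorem 1.2(1).

**Example 6.3.** *A formula with a clock.* For $n=1$ and $m=2$, let

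$$\Phi(x,u,y,v)=y-\frac{v\,(x-y)}{x-y+u}.$$

This formula is nondegenerate. The function $\kappa=u/(x-y)$ satisfies $\sigma\kappa=\kappa+1$, so it is a clock.

On an extraneous cycle with distinct consecutive points, $\kappa$ would increase by one at every step, which is impossible. If two consecutive points coincide, the cycle is a fixed point on the diagonal. It is not attracting, because the nearby points of the diagonal are also fixed. Thus no polynomial has an extraneous attracting cycle for this formula, and the assumption on clocks cannot be removed from Theorem 1.1.
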